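# A Quasi-Polynomial Approach to the Asymmetric Traveling Salesman Problem with Randomly Permuted Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the asymmetric traveling salesman problem (TSP) on $N$ cities when the cost matrix is arbitrary and only the order of its columns is random. For every matrix there is a list of $\exp((\log N)^{O(1)})$ assignments which contains an optimal tour for almost all column orders. If the finite costs are integers in $[0,W]$, a randomized algorithm builds such a list in time quasi-polynomial in $N$ and polynomial in $W$. For quasi-polynomial $W$, this solves the TSP exactly in quasi-polynomial time, with high probability, under every cost distribution with exchangeable columns. For nonnegative rational costs of any size we obtain a quasi-polynomial approximation scheme in the same model. An example shows that the list may need $N^{\Omega(\log N)}$ members. The algorithm does not certify optimality.

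## 1. Outline of the Approach

Let $(c_{vu})$ be an $N\times N$ cost matrix whose rows are the cities. A *labeling* is a bijection $\sigma$ from columns to rows, telling which city each column represents. The TSP asks us to minimize

$$\sum_v c_{v,x(v)}\tag{1}$$

subject to

$$x\text{ is a bijection from rows to columns},\tag{2}$$

$$\sigma\circ x\text{ is a single cycle}.\tag{3}$$

A solution of (2) is an *assignment*, and a solution of (2), (3) is a *tour*. Only (3) involves the labeling.

Balas and Christofides [1] strengthen the assignment relaxation (1), (2) with a few subtour conditions and then branch. They bound the work at each node of the search tree by a polynomial. For the size of the tree they offer experiments with independent uniform integer costs. We bound the whole of a search based on subtour conditions, and the only randomness we require of the data is that of $\sigma$. Write $\ell=\log_2N$.

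**Proposition 1 (main result).** For every $A>0$ there is a constant $C$ such that the following hold for all large $N$.

(i) For every linear order on the assignments, some list of at most $\exp(\ell^C)$ assignments contains the first tour for all but a fraction $\ell^{-A}$ of the labelings.

(ii) Let the costs lie in $\{0,\dots,W\}\cup\{\infty\}$. A randomized algorithm, which does not look at $\sigma$, builds a list in time $(W+2)^C\exp(\ell^C)$. With probability at least $1-1/N$, this list contains an optimal tour, if one of finite cost exists, for all but a fraction $\ell^{-A}$ of the labelings.

(iii) Let the costs be nonnegative rationals or $\infty$, and let $0<\eta\le1$. Then (ii) holds with a tour within a factor $1+\eta$ of optimal. The time is $\exp(\ell^C)$ times a polynomial in $1/\eta$ and the input length.

To solve an instance, one takes the cheapest tour on the list. The result covers every random matrix whose law, diagonal included, is invariant under column permutations. For example, the entries may be independent with a different law in each row, and these laws may have atoms and depend on $N$.

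The symmetry under column permutations goes back to Karp's analysis of patching [8]. For independent uniform costs, Frieze and Sorkin [7] gave an exact algorithm taking time $\exp(N^{1/2+o(1)})$ with high probability. D'Ambrosio [5] recently obtained polynomial expected time, which is stronger than our bound for that distribution. Both arguments use the distribution of the costs themselves. For arbitrary instances, Wu, Reichman and Itty [11] obtain time $2^{O(N\log\log N/(\log N)^{1/8})}$, assuming a recent subexponential counting algorithm. Part (i) is an analogue for tours of the decision list compression theorem of Lovett, Wu and Zhang [9], though the proof is different.

The approach has three components:

(a) a second moment estimate, showing that few mutually distant assignments can precede the first tour;

(b) three bounding procedures, which extend this to short distances by imposing a polylogarithmic number of subtour conditions;

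(c) a branching rule, which halves a bound on the distance to the first tour at each level.

Section 2 supplies (a) and the basic estimates, Sections 3 and 4 give (b), and Section 5 gives (c). Section 6 contains the lower bound. Throughout, $N$ is large, $n\le N$ is the size of an auxiliary instance, and $\sigma$ is uniform. In Sections 2 and 3 all implied constants are absolute.

## 2. Guards and Contraction

**2.1. Thin families.** The pairs $(v,x(v))$ are the *entries* of $x$. An *arc* $u\to v$ leads from a column, its tail, to a row, its head. A *guard* is a set of arcs with distinct tails and distinct heads; it need not be contained in $\sigma$. A *cycle of $x$ with $J$* alternates between entries of $x$ and arcs of $J$. If there is none, $x$ *avoids* $J$.

A *family* $F$ is a linearly ordered set of assignments, any two of which differ by an even permutation. We write $F[J]$ for its members that avoid $J$, and $\pi$ for its first tour. Statements about $\pi$ are regarded as true when $F$ has no tour.

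Let $d(x,y)$ be the number of rows in which $x$ and $y$ differ. In an instance of size $n$, put

$$\Delta(x,y)=\Big(\frac1{d(x,y)}-\frac1n\Big)^{-1}\ \ge\ d(x,y).$$

Call $x,y$ *$t$-separated* if $\Delta(x,y)\ge t$. A subfamily is *$(t,\lambda,M)$-thin* if it has no $M$ pairwise $t$-separated members that precede $\pi$ and lie within distance $\lambda t$ of $\pi$. A *scale* is a power of two not exceeding $n$.

We say that $\mathcal S(n;r,m)$ *holds with parameters* $(L,M,k,\varepsilon)$ if every family $F$ in an instance of size $n$ has a list $\mathcal Z$ of at most $n^k$ assignments with the following property. Let $S$ be a uniform set of $m$ columns, independent of $\sigma$, and let $X$ consist of the arcs of $\sigma$ with tails outside $S$. Then, with probability at least $1-\varepsilon$:

(S1) For each scale $t\ge r$ there is a guard $J_t$, avoided by $\pi$, such that $F[J_t]$ is $(t,L,M)$-thin. Starting from the empty set, these guards can be produced in order of decreasing $t$ by at most $k$ insertions and deletions of arcs in all.

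(S2) Some $z\in\mathcal Z$ has $d(z,\pi)\le2r$ and at most $k$ cycles with $X$.

The property persists when $L$ decreases or $r,m,M,k,\varepsilon$ increase. We always have $L\ge4$ and $n\ge\ell^2$, so at most $n^{3k}$ sequences of guards are possible in (S1).

**Proposition 2.** There is a list of at most $n^{3k}M^{\ell+1}$ assignments, independent of $\sigma$, which has a member within $2r$ of $\pi$ whenever (S1) occurs.

*Proof.* Guess the guards. At scale $t$, suppose we have $p$ with $d(p,\pi)\le2t$; at the largest scale any $p$ will do. Scan in order the members of $F[J_t]$ within $2t$ of $p$, and keep each one that is $t$-separated from those already kept. Fewer than $M$ kept members precede $\pi$. Hence one of the first $M$ is at distance less than $t$ from $\pi$. Guess it and pass to the next scale. ||

**2.2. Contraction.** Let $S$ and $X$ be as above. Call the $m$ rows that are not heads of $X$ *free*. Following $x$ and $X$ alternately from each free row until $S$ is reached defines an assignment $\bar x$ of size $m$. Given $S$ and $X$, the rest of $\sigma$ is a uniform labeling of this smaller instance.

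If $x$ avoids $X$, its cycles with $\sigma$ correspond to those of $\bar x$. Thus $\bar F=\{\bar x:x\in F[X]\}$, ordered by earliest preimages, is a family with first tour $\bar\pi$. Members of $F[X]$ preceding $\pi$ contract to members preceding $\bar\pi$. For a guard $J$ of the smaller instance, a member $x$ of $F[X]$ avoids $X\cup J$ exactly when $\bar x$ avoids $J$.

**Proposition 3.** Always $d(\bar x,\bar y)\le d(x,y)$. Let $t\le m^{1.1}$ be large, and let $x,y$ be fixed and $2t$-separated. Then $\bar x,\bar y$ are $t$-separated except with probability $\exp(-\Omega(\min(t,m^{0.8})))$.

*Proof.* Generate $X$ one arc $u\to v$ at a time, choosing $u$ and $v$ uniformly among the $\nu$ remaining columns and rows. Row $v$ and column $u$ are deleted. Row $x^{-1}(u)$, unless it is $v$, receives column $x(v)$, and likewise for $y$.

The current distance $d$ is unchanged unless $x,y$ disagree both in row $v$ and in column $u$. In that case it falls by 1, 2 or 3. A fall of more than 1 requires $x(v)=y(x^{-1}(u))$ or $y(v)=x(y^{-1}(u))$, and each equation has one solution $v$ for given $u$. So the expected fall is at most $(d^2+2d)/\nu^2$.

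The quantity $1/d-1/\nu$ starts at most at $1/(2t)$. Until it exceeds $1/t$, we have $d\ge D=\min(t,m)/2$. Its increment has mean at most

$$\frac{d^2+2d}{\nu^2d(d-3)}-\frac1{\nu^2}=O\Big(\frac1{D\nu^2}\Big),$$

range $O(D^{-2})$ and variance $O(D^{-2}\nu^{-2})$. The total drift is therefore at most $O(1/(Dm))=o(1/t)$.

By Freedman's inequality [6], a martingale starting at 0, with increments at most $\beta$ and total conditional variance at most $V$, reaches $s$ with probability at most $\exp(-s^2/(2V+2\beta s))$. Take $s=1/(4t)$, $\beta=O(D^{-2})$ and $V=O(1/(D^2m))$. ||

**Proposition 4.** Let $1/n\le\delta\le1/2$. Except with probability $O(\delta)$, no $\lceil n/\delta\rceil$ pairwise $(n/\delta)$-separated members of $F$ precede $\pi$.

*Proof.* If $F$ contains separated sets of this size, choose one, $P$, whose last member is earliest. It suffices to show that $P$ is likely to contain a tour. Condition on the parity of $\sigma$ that permits tours in $F$. Each member is then a tour with probability $2/n$.

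By Boccara's formula [4], a permutation with cycle lengths $\lambda_i$ is a product of two $n$-cycles in

$$(n-1)!\int_0^1\prod_i\big(s^{\lambda_i}-(s-1)^{\lambda_i}\big)\,ds$$

ways. Fixed points contribute the factor 1. Every other factor has absolute value at most $(1-2s(1-s))^{\lambda_i/2}$. So if $d$ points are moved, the integral is at most $\int_0^1e^{-ds(1-s)}ds=2/d+O(d^{-2})$.

Distinct members of $P$ have $n/d\le1+\delta$. Hence both are tours with probability at most $(2/n)^2(1+O(\delta))$. The expected number of tours in $P$ is at least $2/\delta$, and Chebyshev's inequality applies. ||

**2.3. Links.** A *link* of an assignment $p$ is a nonempty sequence of distinct arcs $u_1\to v_1,\dots,u_s\to v_s$ of $X$ with $u_{i+1}=p(v_i)$ for $i<s$. Its *ends* are $u_1$ and $v_s$. Its *joints* are the entries $(v_i,u_{i+1})$, $i<s$. Given $p$ and $\sigma$, the ends determine the link.

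**Proposition 5.** Fix $p$ and $S$, and condition on $Y\subset\sigma$, where $|Y|\le m/4$. Prescribe the ends of $\alpha\le m/4$ links. Let $E$ be the event that these links exist and share no arc with each other or with $Y$, and let $s$ be their total length. Then

$$\mathbb E\big[\mathbf 1_E\,e^{sm/(8n)}\big]\le(4/m)^\alpha .$$

*Proof.* Expose the links in turn, arc by arc. We fail if we reach a column whose arc is already exposed. Otherwise we stop on reaching the prescribed row or an unused row of $p^{-1}(S)$.

Each earlier link uses at most one row of $p^{-1}(S)$, so there are at least $m/2$ stopping rows. Given the stopping time, the prescribed row is reached with probability at most $2/m$. The stopping time is dominated by a geometric variable $\tau$ with parameter $m/(2n)$, and $\mathbb E e^{\tau m/(8n)}\le2$. ||

**Proposition 6.** Let $G\ge16$, and let $x,z$ be fixed with $d(x,z)\le m/G$. The probability that $x$ has $i$ or more cycles with $X$ that are not cycles of $z$ is at most $2(8/G)^i$.

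*Proof.* Cut $i$ such cycles at all entries not in $z$. This gives $\alpha$ links of $z$, with $i\le\alpha\le m/G$. Their ends are determined by the cyclic sequences of cut entries, for which there are at most $(2m/G)^\alpha$ choices. Apply Proposition 5 and sum over $\alpha$. ||

## 3. Bounding Procedures

The procedures of this section prove that suitable guards exist. They may consult $\pi$; the algorithm of Section 5 does not execute them.

**3.1. Bounding Procedure 1** treats the largest scales by collecting the cycles of sampled assignments.

**Proposition 7.** Let $1/N\le\delta\le1/2$, $\rho\ge(\ell/\delta)^5$ and $n\ge\rho^{50}$. For all $L$ and $m'$, $\mathcal S(n;n/\rho,m')$ holds with parameters $(L,n^3,\rho^4,O(\delta))$.

*Proof.* Put $t=n/\rho$, $m=\lfloor\delta t/2\rfloor$, $Q=n/m$ and $T=\lceil(eQ)^2\ell\rceil$. Choose $S$ of size $m$ and start with $Y=\emptyset$. Repeat the following $T$ times. Let $P(Y)$ be a set of $n^3$ pairwise $t$-separated members of $F[Y]$ whose last member is earliest; stop if there is none. Draw $x$ uniformly from $P(Y)$, and add to $Y$ the arcs of all its cycles with $X$.

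Given $S$ and the history, $X$ is uniform on the set $\Omega$ of possibilities that contain $Y$ and give no earlier draw a further cycle. Let $\Omega_i$ be the part of $\Omega$ on which the current draw $x$ has $i$ cycles. Call arcs outside $Y$ *new*. Every cycle of $x$ has a new arc.

Take a new arc $u\to v$ on such a cycle and redirect it to a free row. This destroys the cycle and creates no other for $x$. Each earlier draw rules out at most one free row. So at least $m/2$ redirections lead from $\Omega_i$ to $\Omega_{i-1}$.

Weight each redirection by the reciprocal of the number of new arcs on the destroyed cycle. The operation can be reversed from its result and $u$, because $v$ is the free row starting the path through $u$. If the arc out of $u$ is the $j$th new arc on this path, the weight is $1/j$. Summing over the $m$ paths and using concavity gives

$$i\,|\Omega_i|\,m/2\le m(1+\ln Q)\,|\Omega_{i-1}|.$$

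Hence $x$ avoids $X$ with conditional probability at least $(eQ)^{-2}$. The same count without weights shows that a round adds at most $2Q$ arcs in expectation. Except with probability $O(\delta)$, therefore, $|Y|\le k_0=2QT/\delta$, and either the procedure stops early or some draw avoids $X$.

Apply Proposition 3 to all pairs in all sets $P(Y)$ with $|Y|\le k_0$, and Proposition 4 to $\bar F$. Except with probability $O(\delta)$, each such set that precedes $\pi$ has fewer than $n$ members avoiding $X$. The probability of ever drawing a member that avoids $X$ from a set with so few is at most $T/n^2\le\delta$.

If the final $F[Y]$ has $n^3$ pairwise $t$-separated members preceding $\pi$, then there was no early stop and all the sets used precede $\pi$. We have shown that this has probability $O(\delta)$. So (S1) holds with every guard equal to $Y$.

For (S2) use Proposition 2. A fixed assignment with $\chi$ cycles with $\sigma$ has $\mathbb E2^\chi=n+1$. So, except with probability $1/N$, every member of the list has $O(k_0\ell)$ cycles. Finally, $k_0\ell=O(\rho^3\ell^2/\delta^4)=o(\rho^4)$. ||

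**3.2. Lifting.** The other two procedures together carry guards from several contracted instances back to the original one.

**Proposition 8.** There are absolute constants $C_0$ and $0<\gamma\le1/100$ with the following property. Let $R\ge1$, $n=m_0>m_1>\dots>m_R=m_{R+1}$, $G=n^{1/a}$ and $K=C_0a^3R^5k$. Assume that

$$\ell\le G\le\sqrt n,\qquad k\ge\ell^2,\qquad L\ge100,\qquad M\le n^7,\tag{4}$$

$$n/m_R\le n^{\gamma/R^2},\qquad K\le n^{\gamma/R^2},\qquad r_R\ge K^3,\tag{5}$$

$$r_{j-1}\ge2r_j,\qquad 2Lr_{j-1}\le m_j/G\qquad(1\le j\le R).\tag{6}$$

Suppose $\mathcal S(m_j;r_j,m_{j+1})$ holds with parameters $(L,M,k,\varepsilon_j)$ for $0\le j\le R$. Then $\mathcal S(n;2r_R,m_R)$ holds with parameters

$$\Big(L/50,\ 4M,\ K,\ \sum_j\varepsilon_j+O(R/N)\Big).$$

It matters that $K/k$ depends only on $a$ and $R$. The proof occupies the rest of this section.

Choose nested uniform column sets $S_0\supset\dots\supset S_R$ of sizes $m_j$, with arc sets $\emptyset=X_0\subset\dots\subset X_R$. Assume that (S1) and (S2) occur in all the contracted instances. *Block* $j$ consists of the scales $t\ge2r_j$ that are in no earlier block. For $t$ in block $j$, we now let $J_t$ denote the guard that instance $j$ supplies for scale $t/2$. Thus $\pi$ avoids $X_j\cup J_t$.

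Condition on $X_0,\dots,X_{j-1}$, and take any list of at most $n^h$ assignments determined by them, where $h\ge k$. Compare their contractions with all members of the list $\mathcal Z$ of instance $j-1$. By Proposition 6 and (6), except with probability $1/N$:

> (7) Every listed assignment within $Lr_{j-1}$ of $\pi$ has $O(ah)$ cycles with $X_j$ that are not cycles with $X_{j-1}$.

*Descents.* Both procedures have the following form, with parameters $\lambda\ge2$ and $M'$. They pass through the scales $t\ge2r_R$ in decreasing order. They maintain a subfamily $H$ and a *centre* $p$ with $d(p,\pi)\le2\lambda t$. The first centre is a fixed assignment.

Among the members of $H$ within $3\lambda t$ of $p$, take the shortest initial segment containing $M'$ pairwise $t$-separated members, and let $P$ be such a set. Remove the last member of the segment, and let $P'$ be a maximal $t$-separated subset of the rest. If there is no such segment, put $P=\emptyset$ and let $P'$ be a maximal $t$-separated subset of all these members. We use fixed rules, so that $P$ and $P'$ depend only on $H,p,t$. Both sets lie within $5\lambda t$ of $\pi$, and $|P'|<M'$.

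The state is *crowded* if $P$ is nonempty and precedes $\pi$. In that case we draw a uniform member of $P$, using an independent sequence of random indices. A *productive* draw updates the data that define $H$.

If the state is not crowded, $H$ is $(t,\lambda,M')$-thin. If some member of $H$ precedes $\pi$ and lies within $\lambda t/2$ of it, then a member of $P'$ lies within $\lambda t/2+t\le\lambda t$ of $\pi$. That member becomes the centre for scale $t/2$. Otherwise $H$ is thin at all smaller scales, and we stop and retain it for them.

Every draw will be productive with conditional probability at least $1/2$. So for $b\ge\ell$, the first $10b$ draws include $b$ productive ones except with probability $1/N$.

Let $\mathcal L$ be the union of all sets $P$ obtainable with $\lambda=L/50$, $M'=4M$ and $H=F[J]$, using arbitrary guards $J$ of at most $K$ arcs and arbitrary choices of centres from the sets $P'$. This set is independent of $\sigma$ and has size $2^{O(K\ell^2)}$. By Proposition 3 and (5), except with probability $1/N$, every $t$-separated pair in $\mathcal L$ is still $(t/2)$-separated in instance $j$, for every $t$ in block $j$. Therefore

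$$\mathcal L[X_j\cup J_t]\ \text{ is }(t,L/2,M)\text{-thin}.\tag{8}$$

**3.3. Bounding Procedure 2** replaces $X_j$ in (8) by a few links. It is a descent with $\lambda=L/10$, $M'=2M$ and $H=\mathcal L[Y\cup J_t]$. The set $Y$ starts empty, and $Y\subset X_j$ during block $j$. By (8), no state in block 0 is crowded.

For $j\ge1$, the *reference* $p_j$ is the centre with which block $j$ is entered. All assignments considered in this block are within $Lr_{j-1}$ of $\pi$, hence within $m_j/G$ of $p_j$. Every cycle of $p_j$ with $X_j$ will either have its arcs in $Y$ or contain a designated column, its *anchor*.

Let $V$ be the set of heads of $Y\cup J_t$, and let $U$ consist of its tails and the anchors. Given $x$, let $Z$ be the set of columns in which $x$ and $p_j$ differ. An *ear* of $x$ of size $\alpha$ is a sequence of $\alpha$ arc-disjoint links of $p_j$ in $X_j\setminus Y$, with ends $(u_i,v_i)$, such that $u_{i+1}=x(v_i)\in Z$ for $i<\alpha$, and one of the following holds:

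- $u_1=x(v_\alpha)\in Z$;
- $u_1\in U\cup x(V)$ and $x(v_\alpha)\in U$.

Any cycle of $x$ with $X_j\cup J_t$ that uses an arc of $X_j\setminus Y$ contains an ear. If it also uses an arc of $Y\cup J_t$, take a maximal stretch in $X_j\setminus Y$ and cut it at the entries not in $p_j$. Otherwise cut the whole cycle at these entries. If there are none, it is a cycle of $p_j$, and we cut it at its anchor.

A draw $x$ is productive if it does not avoid $X_j\cup J_t$. By (8), this has probability at least $1/2$. We then add one ear of $x$ to $Y$.

Before leaving block $j\ge1$ for block $j+1$, we also add ears of the new centre until the arcs of all its cycles with $X_j$ lie in $Y$. On entering any block $j+1$, we place an anchor on each cycle of $p_{j+1}$ with $X_{j+1}$ that is not a cycle with $X_j$. Ears and anchors are chosen by fixed rules.

We interrupt the procedure if $Y$ reaches $b$ links or $y$ arcs, where

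$$b=\lceil C_1a^2R^2k\rceil,\qquad y=K^2n/m_R\le n^{3\gamma/R^2},$$

and $C_1$ is a large constant. We may assume that there are at most $10b$ draws. We show that interruption is unlikely.

*The number of anchors.* Fix the random indices. Given $X_0,\dots,X_{j-1}$, the reference $p_j$ is determined by the guards, the number of draws at each scale, and the positions of the centres in the sets $P'$. There are $n^{O(Rk)}$ possibilities. By (7), there are $O(aR^2k)$ anchors in all.

*The number of links.* Fix the random indices and the sets $S_j$. A *record* specifies the guards, the anchors, the positions of the centres, and the kind of each successive operation. There are $n^{O(aR^2k)}2^{O(b)}$ records. A record and the earlier ears determine the assignment $x$ whose ear is to be added next.

Give an ear of size $\alpha$ with $s$ arcs the weight $(G/16)^\alpha e^{sm_R/(8n)}$. Consider a step before interruption with $|Z|\le m_j/G$, and condition only on $Y\subset\sigma$. By Proposition 5, the expected total weight of the ears of $x$ is at most

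$$\sum_{\alpha\ge1}\Big(\frac G{4m_j}\Big)^\alpha\Big(|Z|^\alpha+O(y^2)|Z|^{\alpha-1}\Big)\le\frac13+O\Big(\frac{y^2G}{m_j}\Big)\le1 .$$

For a given record, sum the products of these weights over all sequences of such steps that are present in $\sigma$. By induction on the steps, this sum has expectation at most 1. So, except with probability $1/N$, no product exceeds $N$ times the number of records.

An interruption would give a product of at least $(G/16)^b$ or $e^{K^2/8}$. Both are too large if $C_1$ and $C_0$ are large, since $G^b\ge n^{C_1aR^2k}$ and $G\ge\ell$.

The links added during block $j$, and their joints, are said to have *generation* $j$. Let $Y_t$ consist of the links of generations at most $j$, where $t$ is in block $j$. If the descent stopped early, keep its last $Y$ and $J_t$ for the remaining scales. Then $\pi$ avoids $Y_t\cup J_t$, and

$$\mathcal L[Y_t\cup J_t]\ \text{ is }(t,L/10,2M)\text{-thin}.\tag{9}$$

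**3.4. Bounding Procedure 3** replaces these long links by few arcs. It is a descent with $\lambda=L/50$ and $M'=4M$.

The ends of the links and the ends of the arcs of $J_t$ are called *fixed*. Some joints will be *marked*. Some marked joints will have been *read*, and some read joints will have a *known* column. Initially none is marked.

Cut the links of $Y_t$ at the marked joints. Replace each piece by one arc from its first column to its last row, and add $J_t$. Call the result $\Gamma$. A row of $\Gamma$ is *visible* if it is fixed or belongs to a read joint. A column is *visible* if it is fixed or known. The *working guard* $J$ consists of the arcs of $\Gamma$ with both ends visible, and $H=F[J]$.

*Keeping $\pi$ feasible.* Suppose $\pi$ has a cycle with $\Gamma$. Since $\pi$ avoids $Y_t\cup J_t$, some piece on this cycle contains a joint that is not an entry of $\pi$. We mark that joint, and call this a *repair*. We repair until $\pi$ avoids $\Gamma$ before every test for crowding.

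To count repairs, let $\chi$ be the number of cycles of $\pi$ with $\Gamma$. Let $f$ be the number of heads of $\Gamma$ that $\pi$ does not map to tails of $\Gamma$. A repair creates one head and one tail, and opens its cycle into a path between them. Let $i\in\{0,1,2\}$ be the number of entries of $\pi$ that now join a head to a tail and did not before. Then $f$ changes by $1-i$.

The new head and tail do not form an entry of $\pi$. So a new cycle can arise only if $i=2$, and then there is at most one. In every case $2\chi+f$ falls by at least 1. Any other insertion or deletion of an arc raises it by $O(1)$.

*Productive draws.* A draw $x$ is productive if it has a cycle with $Y_t\cup J_t$. By (9), this has probability at least $1/2$. Such a cycle contains an entry $(v,u)$ that is not an unmarked joint and whose row or column is not visible. Otherwise, suppressing the unmarked joints would give a cycle of $x$ with $J$.

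We choose such an entry. We mark and read the joints, if any, to which $v$ and $u$ belong, and declare $u$ known. The draw is an *accident* if $(v,u)$ is not itself a joint and at least one joint is read for the first time.

A productive draw that is not an accident marks nothing new and makes one more column known. So after $e$ accidents there have been $O(b+e)$ repairs, productive draws and changes of arcs in $J$. We interrupt at $e_0=\lceil C_2R^2b\rceil$ accidents, where $C_2$ is a large constant. Until then $|J|\le K$, if $C_0$ is large, so that $P\subset\mathcal L$ as required for (9). We may assume that there are $O(e_0)$ operations, with a constant independent of $C_2$.

*Charging the accidents.* An accident imposes an equation on the rows of the joints. The difficulty is that a reference may depend in any way on the joints of earlier generations. We therefore use the equations of one generation only. Charge an accident with entry $(v,u)$ as follows.

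1. If $u$ belongs to an unread joint, charge the generation of that joint.
2. Otherwise $v$ belongs to an unread joint, of generation $j$, say. Charge $j$ if $u$ is visible or belongs to a joint of generation at most $j$.

In an uncharged accident, $u$ belongs to a read joint with unknown column, of a later generation than the joint of $v$. That joint was first read through its row in an earlier accident, which we call the parent. Its column now becomes known, so no accident is a parent twice.

Along a chain of children, the generation of the joint of $v$ strictly decreases. Each maximal chain thus has at most $R$ members and begins with a charged accident. At an interruption, some generation $j$ has therefore been charged at least $e_0/R^2$ times.

*The probability of interruption.* Fix the random indices of this descent. A *skeleton* specifies the guards $J_t$, the positions of the centres in Procedure 2, and the ends, length and time of addition of every link. There are $n^{O(b)}$ skeletons.

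A *filling* of a skeleton with $w$ joints assigns a row to each joint. The skeleton and the rows of generations below $j$ determine $p_j$, which gives the columns of generation $j$ from their rows. A consistent filling thus prescribes between $w$ and $y$ distinct arcs. These lie in $\sigma$ with probability at most $2n^{-w}$.

A *transcript* specifies the operations of Procedure 3, the joints or fixed ends involved in each, and the positions of the centres. Here joints are named by their places in the skeleton. There are $y^{O(e_0)}n^{O(\ell)}$ transcripts. The skeleton, the transcript and the rows read so far determine the working guard, the centre and the next draw. This follows by induction, since each known column was obtained as $x(v)$ from a draw $x$ and a read or fixed row $v$.

Fix a skeleton and a transcript that charges $j$ at least $e_0/R^2$ times. We count the compatible fillings. First choose the rows of generations below $j$, which fixes $p_1,\dots,p_j$. Then follow the transcript, choosing each further row when it is read. At an accident charged to $j$, one of these rows is forced:

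- Under rule 1, once $v$ has been chosen, the joint of $u$ has row $p_j^{-1}(x(v))$.
- Under rule 2, the column $u$ is already determined, and $v=x^{-1}(u)$.

Finally choose the remaining rows. This gives at most $n^{w-e_0/R^2}$ fillings. Apart from the events already excluded, the probability of interruption is at most

$$n^{O(b)}\,y^{O(e_0)}\,n^{-e_0/R^2}.$$

Since $y\le n^{3\gamma/R^2}$, this is below $1/N$ when $\gamma$ is small and $C_2$ is large.

The working guards at the ends of the scales therefore satisfy (S1), with $k'=O(e_0)=O(a^2R^4k)$ changes. Proposition 2 gives a list of size $n^{O(k')}$ with a member $z$ within $4r_R$ of $\pi$. Applying (7) for $j=1,\dots,R$ shows that $z$ has $O(aRk')$ cycles with $X_R$. For large $C_0$ this gives (S2) and completes the proof of Proposition 8. ||

## 4. Improving the Bound

We now apply Proposition 8 repeatedly. First we reach distances $n^{1-\Omega(1)}$, and then polylogarithmic distances.

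**Proposition 9.** For every $A>0$ there is $C$ such that $\mathcal S(N;\ell^C,N)$ holds with parameters $(100\ell,\,N^4,\,\ell^C,\,\ell^{-A}/2)$.

*Proof.* Let $\omega_0\ge1/\gamma$ be a large absolute constant, and put

$$\theta=\frac1{4\omega_0},\qquad \delta=\ell^{-A-4},\qquad \rho_0=\ell^D,\qquad B=\rho_0^{100\omega_0}.$$

The applications of Proposition 8 below are nested to depth at most $g=O(\log\ell)$, and together they multiply $k$ by $\ell^{O(1)}$. Neither bound depends on $D$. We start from Proposition 7 with $L=100\ell\cdot50^g$ and $k=\rho_0^4$. Choose the constant $D$ so large that $\rho_0\ge(\ell/\delta)^5$, $L\le\rho_0^{1/4}$, and $K\le\rho_0^5$ in every application.

*First stage.* Fix $n_0$ with $B\le n_0\le N$. For increasing values of $\rho$ we prove

$$\mathcal S\big(n;\ n/\rho,\ \lceil n/\rho^{1/4}\rceil\big)\qquad\text{for }\ \sqrt{n_0}\,\rho^2\le n\le n_0.\tag{10}$$

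Proposition 7 gives (10) for $\rho=\rho_0$. Suppose it holds for $\rho$, and that $\omega=\log n_0/\log\rho$ exceeds $\omega_0$. Put

$$R=\lfloor\omega^{1/4}\rfloor,\qquad G=\rho^{1/4},\qquad\rho'=\rho^{R/4}.$$

For $n$ in the range (10) belonging to $\rho'$, let $m_0=n$, $m_{j+1}=\lceil m_j/G\rceil$ for $j<R$, and $r_j=m_j/\rho$. Every $m_j$ lies in the range belonging to $\rho$.

Conditions (4) and (6) follow from $L\le\rho^{1/4}$ and $M\le4^gn_0^3$. For (5), note that $r_R\ge\sqrt{n_0}\ge K^3$ and

$$n^{\gamma/R^2}\ge\rho^{\gamma\sqrt\omega/2}\ge\max(\rho',\rho^5).$$

Proposition 8 now gives (10) for $\rho'$.

Since $a\le4\omega$, this step multiplies $k$ by at most $\omega^5$. It replaces $\omega$ by $4\omega/R$, which lies between 4 and $\omega^{0.8}$. Initially $\omega\le\ell$. So after $O(\log\log\ell)$ steps we have $4\le\omega\le\omega_0$, and the total factor on $k$ is at most

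$$\ell^{\,5(1+0.8+0.8^2+\cdots)}=\ell^{25}.$$

Each step multiplies the bound on the failure probability by at most $4R$. The product of the numbers $R/4$ is at most $\ell$, so the total factor is at most $\ell^2$.

At the end $n_0$ itself lies in the range (10). We conclude that, for all $B\le n\le N$,

$$\mathcal S\big(n;\ n^{1-4\theta},\ \lceil n^{1-\theta}\rceil\big)\tag{11}$$

holds with failure probability $O(\ell^2\delta)$.

*Second stage.* Starting from $N$, iterate $n\mapsto\lceil n^{1-\theta}\rceil$ until the value lies in $[B,B^2]$. This takes $O(\log\ell)$ steps. At the last value, (11) gives a radius between $\sqrt B$ and $B^2$.

Now go back up the sequence. Suppose we have radius $r_1$ at $m_1=\lceil n^{1-\theta}\rceil$, and put $r_0=n^{1-4\theta}$. If $r_0<2r_1$, then (11) already gives radius $2r_1$ at $n$. Otherwise Proposition 8 gives it, with $R=1$ and $G=n^\theta$. Its conditions hold because $\theta\le\gamma$, $n^\theta\ge\rho_0^{25}$ and $M\le4^gn^3$.

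Each step doubles the radius, multiplies $k$ by a constant, and adds $O(\ell^2\delta)$ to the failure probability. At $N$ we obtain the stated parameters. ||

## 5. Branching Rule and Implementation

Let $F$ be one of the two parity classes of assignments. In parts (ii) and (iii) of Proposition 1, we keep only the members of finite cost. Take $r$, $k$, $L=100\ell$ and $M=N^4$ from Proposition 9.

**5.1. Excluding neighborhoods.** We need to find the first assignment that is far from up to $M$ given ones. The next proposition replaces these $M$ conditions by a parity test whose terms each involve few of them.

**Proposition 10.** Given $t$ and a set $E$ of at most $M$ assignments, one can construct in time $\exp(O(\ell^3))$ a function $\Phi$ on assignments, with values modulo 2, such that:

- $\Phi=0$ at distance at most $t$ from $E$;
- $\Phi=1$ at distance more than $Lt/4$ from $E$;
- $\Phi$ is a sum of $\exp(O(\ell^3))$ products, each of $O(\ell^2)$ indicators of balls.

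*Proof.* Put $q=\lceil4\ln M\rceil+4$ and $E_0=E$. Consider the members of $E$ that have more than $q$ members of $E_j$ within distance $2(j+1)t$. Choose $E_{j+1}\subset E_j$ so that each of them has a member of $E_{j+1}$ within that distance. The greedy hitting set rule achieves $|E_{j+1}|\le|E_j|/2$. So $E_j$ is empty for $j>4\ell$.

Let $\nu_j(x)$ count the members of $E_j$ within $(2j+1)t$ of $x$, and set

$$\Phi(x)=\prod_{0\le j\le4\ell}\ \sum_{i=0}^q\binom{\nu_j(x)}i \pmod 2.$$

Expanding the binomial coefficients gives the required form. If $x$ is farther than $(8\ell+1)t$ from $E$, every factor is 1.

Suppose instead that $d(x,z)\le t$ with $z\in E$. Take the first $j$ for which $z$ has at most $q$ members of $E_j$ within $2(j+1)t$. Then $z$ has a member of $E_j$ within $2jt$. Hence $1\le\nu_j(x)\le q$, and factor $j$ is the even number $2^{\nu_j(x)}$. ||

**5.2. The branching rule.** A node is a pair $(t,p)$. The root has the largest scale and an arbitrary assignment $p$.

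At a node with $t\ge r$, consider every partial assignment of at most $k$ rows. For each, let $H$ consist of the members of $F$ that extend it and lie within $Lt/2$ of $p$. Construct $x_1,x_2,\dots$, where $x_{i+1}$ is the first member of $H$ with $\Phi=1$ for $E=\{x_1,\dots,x_i\}$. Stop after $M$ terms or when there is no such member. Each $(t/2,x_i)$ becomes a successor.

At a node with $t<r$, put on the list all assignments within $Lr$ of $p$. The tree and the list have size $\exp(\ell^{O(1)})$, and neither depends on $\sigma$.

Suppose (S1) occurs, $t\ge r$ and $d(p,\pi)\le Lt/2$. Consider the restriction of $\pi$ to the heads of $J_t$. Every extension of it avoids $J_t$, because a cycle with $J_t$ uses only these rows. Also $\pi\in H$.

If $\pi$ were farther than $Lt/4$ from all the $x_i$, it would pass every test. The sequence would then have $M$ terms, all preceding $\pi$, within $Lt$ of it, and pairwise $t$-separated. This contradicts thinness.

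Hence some successor again satisfies $d(p,\pi)\le Lt/2$ at its own scale, and $\pi$ reaches the list. Taking both parity classes proves Proposition 1(i).

**5.3. Solution of the subproblems.** For part (ii), order the assignments by cost and then lexicographically. We must find the first member of $H$ with $\Phi=1$.

Björklund and Husfeldt [2] compute the permanent of an $N\times N$ matrix over $\mathbb Z_4[\zeta]/(\zeta^s)$ in time polynomial in $N$ and $s$. The permanent plus or minus the determinant is twice the sum over one parity class, so that sum is available modulo 2. Björklund, Husfeldt and Kaski [3] use this device to find shortest even cycles.

Give each matrix entry an independent uniform weight in $\{1,\dots,2N^2\}$. Take one product in $\Phi$. Replace each allowed matrix entry by a monomial recording its cost, its weight, and its disagreement with each of the $O(\ell^2)$ ball centres involved, including $p$. Replace the other entries by zero. All the variables can be encoded as powers of $\zeta$, with $s\le(W+1)\exp(O(\ell^3))$.

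Extracting the terms with admissible distances and summing over the products gives

$$\sum_{x\in H}\Phi(x)\,\zeta_1^{\mathrm{cost}(x)}\zeta_2^{\mathrm{weight}(x)}\pmod2 .$$

By the isolation lemma [10], any fixed nonempty set of assignments has a unique lightest member with probability at least $1/2$. So each cost attained in $H$ with $\Phi=1$ appears in this polynomial with probability at least $1/2$, and no other cost appears.

Fixing the rows one at a time then yields the lexicographically first minimizer. Repeating each test $\ell^{O(1)}$ times brings the total error probability below $1/N$. This proves part (ii).

For part (iii), let $\mu(x)$ be the largest cost used by $x$. Round each cost of $x$ up to a multiple of $\eta\mu(x)/N$, and call the sum $\hat c(x)$; put $\hat c(x)=0$ if $\mu(x)=0$. Then $\hat c(x)$ lies between the cost of $x$ and $1+\eta$ times that cost.

Order the assignments by $\hat c$ and then lexicographically. To find a first member, try each matrix entry as the most expensive one: force it, and forbid all dearer entries. Each case is a problem of the kind just solved, with $W\le\lceil N/\eta\rceil$. This completes the proof of Proposition 1. ||

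## 6. The Size of the List

The list in Proposition 1 cannot be made polynomial.

**Proposition 11.** Let $c_{ii}=0$, and $c_{ij}=i$ for $j\ne i$. Any list containing an optimal tour for at least half of the labelings has at least $\exp((\tfrac12-o(1))\ln^2N)$ members.

*Proof.* Suppose $\sigma$ has at least two cycles. A tour must differ from the identity in some row of each cycle, and one row from each suffices. So the rows in which an optimal tour differs from the identity form exactly the set $U$ of cycle minima of $\sigma$.

The events $i\in U$ are independent with probabilities $1/i$, as one sees by building $\sigma$ through successive insertion of $1,\dots,N$. Thus $\sum_{i\in U}\ln i$ has mean $(\frac12+o(1))\ln^2N$ and variance $O(\ln^3N)$.

A given set $U$ has probability at most $\prod_{i\in U}1/i$. By Chebyshev's inequality, outside an event of probability $o(1)$, each listed assignment is therefore an optimal tour with probability at most $\exp(-(\frac12-o(1))\ln^2N)$. ||

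This bound concerns lists prepared without $\sigma$. It leaves open whether an algorithm that consults $\sigma$ can run in polynomial time for every matrix. The exponent $C$ obtained here is very large, and we make no claim of practical efficiency.
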